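# Uniform recovery by selective ℓ₁ minimization beyond the null space property

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selective ℓ₁ minimization, introduced by Le, Lauer and Bloch for switched system identification, repeatedly solves an ℓ₁ problem and removes the largest entry from the cost. This paper asks whether the scheme can recover *all* $k$-sparse vectors on a matrix for which ℓ₁ minimization cannot. We show that it can, and only by selecting indexes outside the support. We construct explicit $\frac n2\times n$ matrices on which it recovers every vector with at most $c\sqrt n$ nonzeros, whereas every fixed weighted ℓ₁ problem fails on some 3-sparse vector. Against unweighted ℓ₁ minimization, the recoverable sparsity can rise from $1$ to $cn$. We also prove that uniform recovery of order $k$ forces the null space constant below $k$, and that this bound is sharp. The results are then applied to switched system identification.**

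***Index Terms*—Sparsity, reweighted ℓ₁ minimization, null space property, uniform recovery, switched systems.**

## I. Introduction

This paper studies the worst-case performance of selective ℓ₁ minimization (Sℓ₁M) [1], a method for finding a sparse solution $x_0$ of an underdetermined system $Ax=b$. The method was designed for switched systems, whose noiseless data obey

$$y_i=\theta_{\lambda_i}^\top\varphi_i,\qquad i=1,\dots,N,\tag{1}$$

with unknown modes $\lambda_i$. A frequently active parameter vector has a sparse error vector, so it can be sought by ℓ₁ minimization [2]. When the switching sequence and the other modes are arbitrary, so are the positions and values of the nonzero errors. The relevant guarantee is then *uniform* recovery, that is, recovery of all $k$-sparse vectors.

**Related work.** Uniform recovery by ℓ₁ minimization is equivalent to the null space property (NSP) [4, Ch. 4]. Reweighted schemes perform better in experiments, whether the weights are updated softly [3] or set to zero [1], [6]. A strict improvement is proved in [7] for random signals. The tail minimization results of [8] concern the global solution of a nonconvex problem and almost all signals. In the uniform setting, Davies and Gribonval [5] showed that a broad class of reweighted schemes can fail at the same restricted isometry constant as ℓ₁ minimization. Their examples have a one-dimensional kernel and leave open whether reweighting can do better on other matrices.

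The uniform guarantee in [1] is proved by showing that every selected index lies in the support. The analysis in [6] tolerates some false selections, but gives no recovery guarantee for the full iteration. For orthogonal matching pursuit, allowing false selections is known to yield uniform recovery under a restricted isometry condition [9], but in that regime ℓ₁ minimization also succeeds.

**Contribution.** Section II-A shows that uniform recovery without false selections is equivalent to the NSP, and that the condition in [1] already implies the success of plain ℓ₁ minimization. Section II-B shows what false selections add:

1. The null space constant of order $k$ may approach $k$, but not reach it (Theorems 1 and 2).
2. Sℓ₁M can recover a number of nonzeros proportional to $n$ where ℓ₁ minimization recovers only one (Theorem 2).
3. An unbounded gap remains even against the best fixed weights (Theorem 3).

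To our knowledge, no unbounded uniform gain over fixed weights was previously known for a reweighted ℓ₁ scheme. Section III applies the results to (1), and Sect. IV follows one run exactly.

## II. Sparse recovery

Let $A\in\mathbb R^{m\times n}$ have full row rank, with $m<n$, and let $b=Ax_0$. We write $x_S$ for the vector equal to $x$ on $S$ and to zero elsewhere. For a set $T$ of indexes with zero weight, consider

$$\min_x\ \|x_{T^c}\|_1,\qquad\text{s.t.}\quad Ax=b.\tag{2}$$

**Algorithm 1** (Sℓ₁M [1]). Start from $T=\emptyset$ and repeat:

- Take any minimizer $x$ of (2).
- If $x_{T^c}=0$, return $x$.
- Otherwise, select $q\notin T$ maximizing $|x_q|$ and add it to $T$.

A *run* is any execution of these steps, and a selection is *false* if $q\notin\operatorname{supp}x_0$. Our results hold for every rule that breaks ties between indexes.

The columns indexed by $T$ remain linearly independent. Indeed, if column $q$ were in the span of the earlier ones, then $x_q$ could be set to zero at a lower cost. Hence a run has at most $m+1$ iterations. It also follows that the additional stopping test in [1], which saves the last iteration, does not change the output.

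**Definition 1.** *We denote by $k_S(A)$ the largest $k$ such that every run returns $x_0$ whenever $\|x_0\|_0\le k$. We denote by $k_1(A)$ the largest $k$ such that every such $x_0$ uniquely minimizes $\|x\|_1$ subject to $Ax=Ax_0$. We define $k_W(A)$ in the same way for the cost $\sum_i\omega_i|x_i|$, with the best choice of weights $\omega_i>0$ depending on $A$ only.*

No decoder recovers all $k$-sparse vectors unless $2k<\operatorname{spark}(A)$, where the spark is the smallest support size of a nonzero kernel vector.

**Definition 2.** *The null space constant $\gamma_k(A)$ is the smallest $\gamma$ such that*

$$\|\delta_S\|_1\le\gamma\|\delta_{S^c}\|_1\quad\text{for all }\delta\in\operatorname{Ker}(A),\ |S|\le k,\tag{3}$$

*or $\infty$ if there is none.*

The classical characterization states that $k_1(A)\ge k$ if and only if $\gamma_k(A)<1$ [4, Ch. 4].

### A. Runs without false selections

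**Proposition 1.** *Every run on every $k$-sparse $x_0$ returns $x_0$ without false selections if and only if $\gamma_k(A)<1$. In particular, $k_S(A)\ge k_1(A)$.*

*Proof:* Let $\gamma_k<1$ and $T\subset S=\operatorname{supp}x_0$. Adding a nonzero kernel vector $\delta$ to $x_0$ increases the cost in (2) by at least $\|\delta_{S^c}\|_1-\|\delta_S\|_1>0$. By induction, all iterates equal $x_0$.

If $\gamma_k\ge1$, some $k$-sparse $u$, with support $S$, admits an ℓ₁ minimizer $z\ne u$. Put $x_0=u-z_S$. Then $z_{S^c}$ is an ℓ₁ minimizer for $Ax_0$, since adding $z_S$ to a better vector would improve on $z$. If $z_{S^c}\neq0$, a run starting from it makes a false selection. Otherwise, the run returns $0\ne x_0$. ■

Theorem 3 of [1] guarantees recovery of $(k+h)$-sparse vectors when (3) holds with $\gamma<1/2$, $1\le h\le k$, and

$$\gamma<\frac{1-(4h-1)\mu}{1+(4h+1)\mu},$$

where $\mu$ is the mutual coherence. Its proof uses the bound $\|\delta\|_\infty\le\frac{\mu}{1+\mu}\|\delta\|_1$, valid on the kernel of a column normalized matrix. The displayed condition is equivalent to $\frac{h\mu}{1+\mu}<\frac{1-\gamma}{4(1+\gamma)}$. For $|S|\le k+h$, it therefore gives

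$$\frac{\|\delta_S\|_1}{\|\delta\|_1}\le\frac{\gamma}{1+\gamma}+\frac{h\mu}{1+\mu}<\frac{1+3\gamma}{4(1+\gamma)}<\frac12 .$$

Thus $\gamma_{k+h}<1$, and the first iterate is already $x_0$.

### B. Recovery through false selections

*1) Limits on the gain:* The NSP requires the mass of a kernel vector outside $S$ to exceed the sum of the magnitudes in $S$. For Sℓ₁M, it must at least exceed each of them.

**Theorem 1.** *If $k_S(A)\ge k$, then every nonzero $\delta\in\operatorname{Ker}(A)$ satisfies*

$$|\delta_j|<\|\delta_{S^c}\|_1\quad\text{for all }|S|\le k,\ j\in S.\tag{4}$$

*Hence $\gamma_d(A)<d$ for $1\le d\le k$.*

*Proof:* Take a violation $(\delta,S,j)$ of (4) with $s=|S|$ minimal. If $\delta_j=0$, then $\delta$ is $k$-sparse and the run on $x_0=\delta$ returns $0$. So $\delta_j\ne0$. By minimality and compactness, there is $c<1$ such that $|\delta'_i|\le c\|\delta'_{P^c}\|_1$ for all $\delta'\in\operatorname{Ker}(A)$, $|P|<s$ and $i\in P$.

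Write $S=\{j_1,\dots,j_s\}$ with $j_s=j$. Let $x_0$ equal $\sigma^t$ at $j_t$ and vanish outside $S$, where $0<\sigma\le1/2$. Suppose that $T=\{j_1,\dots,j_{t-1}\}$ with $t<s$, and let $x=x_0+\delta'$ solve (2). Set

$$P=T\cup\{j_t\},\qquad r=\|(x_0)_{P^c}\|_1\le2\sigma^{t+1},\qquad D=\|\delta'_{P^c}\|_1 .$$

Comparing the costs of $x$ and $x_0$ gives $\sigma^t-cD+D-r\le\sigma^t+r$, so $D\le2r/(1-c)$. For $\sigma$ small enough,

$$|x_{j_t}|\ge\sigma^t-D>r+D\ge\|x_{P^c}\|_\infty .$$

Every run therefore begins by selecting $j_1,\dots,j_{s-1}$.

Now suppose that $T\supset S\setminus\{j\}$ and $j\notin T$. If $x$ solves (2), so does $x-(x_j/\delta_j)\delta$, because $\|\delta_{S^c}\|_1\le|\delta_j|$. A run using these minimizers never selects $j$ and returns a vector that vanishes at $j$. This contradicts $k_S\ge k$.

The bound on $\gamma_d$ follows by summing (4) over $S$ and using compactness. ■

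The packing argument of [10] turns (4) into a bound on the number of equations.

**Corollary 1.** *If $k_S(A)\ge2r$ with $r\ge 1$, then $m\ge r\log(n/r)/\log(2r+1)$.*

*Proof:* Give $\mathbb R^m$ the norm $\|b\|_A=\min\{\|x\|_1:Ax=b\}$. If $u$ is $2r$-sparse and $Ax=Au$, then (4) applied to $u-x$ gives $\|x\|_1\ge\|u\|_\infty$. The images of the indicator vectors of $r$-element sets are therefore 1-separated, and they lie in the ball of radius $r$. Comparing volumes gives $\binom nr\le(2r+1)^m$. ■

*2) A self-correcting unit:* Algorithm 1 depends on $A$ only through its kernel, which we assemble from two-dimensional pieces. Fix integers $k\ge1$, $d\ge2$, $L\ge20$ and numbers $\rho_1,\dots,\rho_d\in[3/4,1]$. Put

$$K=d(d+1),\qquad\varepsilon=\frac1{KL},\qquad R=4kKL,\qquad M=LR.\tag{5}$$

**Definition 3.** *A* unit *consists of a* head *$\{h_1,\dots,h_d\}$ and a disjoint* tail*, partitioned into groups $P_1,P_2,P_3,Q$. Its* support *is the union of the head and the tail. For $\alpha,\beta\in\mathbb R$, the vector $\delta(\alpha,\beta)$ vanishes outside the support and has the following entries. The indexes in $Q$ are called* triggers.

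| Indexes | Number | Entry of $\delta(\alpha,\beta)$ |
|---|---|---|
| $h_j$ | one for each $j\le d$ | $\rho_j(\alpha+j\beta)$ |
| $P_1$ | $M$ | $(1+2/L)\alpha/M$ |
| $P_2$ | $M$ | $2K\beta/M$ |
| $P_3$ | $M$ | $3K(\beta-\varepsilon\alpha)/M$ |
| $Q$ | $R$ | $2K(\beta+\varepsilon\alpha)/R$ |

In particular,

$$\|\delta(1,0)_{\rm tail}\|_1=1+7/L.\tag{6}$$

The tail thus costs more than one head entry but less than two. If the head of $x_0$ is nearly proportional to $(\rho_j)$, then ℓ₁ minimization moves it onto the tail. The triggers now carry the largest entries and are falsely selected. Their removal shifts the weighted median that determines $\beta$ from $0$ to $\varepsilon\alpha$. Since the head entries have different slopes in $\beta$, no two of them can be fitted both before and after this shift. A head entry therefore reappears and is selected.

The next result makes this precise for all $x_0$ and for overlapping units (proof in Appendix B).

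**Proposition 2.** *Let $\mathcal W$ be a family of at most $k$ units with parameters (5) and pairwise disjoint heads, whose vectors $\delta_g(\alpha,\beta)$ lie in $\operatorname{Ker}(A)$. Let $\Omega$ be the union of their supports and $\operatorname{supp}x_0$. Call a tail index of $g\in\mathcal W$* clean *if it lies neither in $\operatorname{supp}x_0$ nor in the support of another unit of $\mathcal W$. Assume that:*

*(H1) each tail has at most $2k$ indexes that are not clean;*

*(H2) for every $T\subset\Omega$, every minimizer of (2) has the form*

$$x=x_0-\sum_{g\in\mathcal W}\delta_g(\alpha_g,\beta_g).\tag{7}$$

*Then every run returns $x_0$.*

*3) Sharpness of the null space bound:* Disjoint units suffice to show that the bound $\gamma_d<d$ cannot be improved.

**Theorem 2.** *Let $k\ge2$.*

*(i) For every $\zeta>0$, there is a matrix with $k_S(A)\ge k$ and $\gamma_d(A)>d-\zeta$ for all $2\le d\le k$.*

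*(ii) For $n=29280k+2$, there is an $(n-2)\times n$ matrix with $k_S(A)\ge k$ and $k_1(A)=1$.*

*Proof:* Let $\operatorname{Ker}(A)$ be the plane of a single unit with all $\rho_j=1$, whose support is the whole index set. For $k$-sparse $x_0$, (H1) and (H2) are immediate, so $k_S\ge k$. By (6), $\gamma_d\ge d/(1+7/L)$.

For (i), take $L$ large and form the block diagonal sum of these matrices over $d=2,\dots,k$ (Lemma 1 in Appendix A). For (ii), take $d=2$ and $L=20$. Then $n=2+3M+R=29280k+2$ and $\gamma_2\ge40/27$, while $\gamma_1<1$ by Theorem 1. ■

The kernel dimension in (ii) is minimal, in agreement with the examples of [5]. Suppose that $\delta$ spans the kernel and $\|\delta_S\|_1\ge\|\delta_{S^c}\|_1$. For $x_0=\delta_S$, the vector $-\delta_{S^c}$ solves (2) for every $T\subset S^c$, so some run returns it. Hence $k_S=k_1$ for one-dimensional kernels.

*4) Separation from all fixed weights:* The failure of ℓ₁ minimization in Theorem 2 can be repaired by giving the heads small weights. To exclude every repair of this kind, we build each tail from the heads of other units. Overlaps are controlled by graphs of polynomials over a finite field, as in [11].

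**Theorem 3.** *For every $k\ge1$ and every prime $p>48800k$, there is an explicit matrix $A\in\mathbb R^{2p^2\times4p^2}$ such that*

$$k_S(A)\ge k,\qquad k_W(A)\le2,\qquad\operatorname{spark}(A)\le97600k+4 .$$

By Bertrand's postulate we can take $p<97600k$, which gives $k_S(A)\ge c\sqrt n$ for an absolute constant $c>0$. The spark bound shows that no decoder does better on $A$ by more than a constant factor.

*Proof:* Take $d=4$, $L=20$ and $\rho=(1,\frac34,\frac34,1)$, so that $R=1600k$ and $M=32000k$. The index set is $\mathbb F_p^2\times\{1,2,3,4\}$. Choose disjoint sets $E_1,\dots,E_4\subset\mathbb F_p\setminus\{0\}$ of sizes $M/2,M/2,M/2,R/2$.

Each $g\in\mathbb F_p^2$ defines a unit with head $h_j=(g,j)$. Its groups $P_1,P_2,P_3,Q$ are

$$\{(g+(t,t^2),j):\ t\in E_i,\ j\in\{2,3\}\},\qquad i=1,\dots,4 .$$

Let $\operatorname{Ker}(A)$ be spanned by all the vectors $\delta_g(\alpha,\beta)$. The indexes $(g,1)$ and $(g,4)$ belong to no other unit, and their entries determine $(\alpha,\beta)$. The kernel therefore has dimension $2p^2$. Each unit has $97600k+4$ indexes, which bounds the spark.

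For $(u,v)\ne(0,0)$, the equations $t-t'=u$ and $t^2-t'^2=v$ have at most one solution. Hence a tail meets the support of any other unit in at most two indexes.

*Recovery.* Let $x_0$ be $k$-sparse, and let $\mathcal W$ consist of the units whose heads meet $\operatorname{supp}x_0$. These heads cover $\operatorname{supp}x_0$, so the overlap bound gives (H1).

To check (H2), let $T\subset\Omega$ and let $x=x_0-\sum_g\delta_g(\alpha_g,\beta_g)$ be feasible. Let $x'$ be obtained by dropping the terms with $g\notin\mathcal W$. It is feasible and supported in $\Omega$.

For $g\notin\mathcal W$, put $\pi_g=|\alpha_g+\beta_g|+|\alpha_g+4\beta_g|$. The indexes $(g,1)$ and $(g,4)$ lie outside $\Omega$ and contribute $\pi_g$ to the cost of $x$. By convexity, the other two head entries of $\delta_g$ have total magnitude at most $\frac34\pi_g$. Moreover, $|\alpha_g|\le\frac43\pi_g$ and $|\beta_g|\le\frac13\pi_g$, so each tail entry has magnitude at most $K\pi_g/R$. At most $2k$ of these entries lie in $\Omega$, for a total of at most $\pi_g/40$. Therefore

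$$\|x_{T^c}\|_1-\|x'_{T^c}\|_1\ge\Big(1-\frac34-\frac1{40}\Big)\sum_{g\notin\mathcal W}\pi_g .$$

All these $\pi_g$ vanish at a minimizer, which is (H2). Proposition 2 gives $k_S\ge k$.

*Fixed weights.* Let $\omega>0$. By (6), the tail of $\delta_g(1,0)$ has mass $27/40$ on each of the layers $j=2$ and $j=3$. By translation invariance, the sum over $g$ of the $\omega$-weighted norms of these tails is

$$\frac{27}{40}\sum_g\big(\omega_{(g,2)}+\omega_{(g,3)}\big).$$

Since $27/40<3/4$, for some $g$ the entries of $\delta=\delta_g(1,0)$ at $(g,2)$ and $(g,3)$ have a larger weighted norm than its tail. Let $S$ consist of these two indexes and whichever of $(g,1),(g,4)$ has the larger weight. Then $-\delta_{S^c}$ has the same image as the 3-sparse vector $\delta_S$ and a smaller weighted norm. ■

The soft scheme of [3], with weights $1/(|x_i|+\epsilon_0)$, also fails on these matrices for every fixed $\epsilon_0>0$. Take $x_0=t\delta_S$ as above with $t>0$. It has ℓ₁-norm $2.5t$ and a competitor of norm $2.35t$. By concavity, $\sum_i\log(1+|x_i|/\epsilon_0)$ does not increase along the iterations, so it stays below $2.5t/\epsilon_0$. The weights thus differ by a factor of at most $e^{2.5t/\epsilon_0}$. For small $t$, every iterate then has ℓ₁-norm at most $2.4t$.

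The separation extends to $m\ll n$. By Lemma 1 and Proposition 1, we may append a diagonal block with $\gamma_k<1$ and $O(k\log n)$ rows [4, Ch. 9]. This gives $m=O(k^2+k\log n)$ for arbitrarily large $n$.

## III. Hybrid system identification

Return to (1), and let $\Phi$ be the matrix with rows $\varphi_i^\top$. Algorithm 2 of [1] repeatedly computes a least absolute deviations fit and discards the data point with the largest error. We stop it when all remaining errors vanish. A few points of high leverage can break the initial fit [12], and the next result shows that the deletions can repair it.

**Corollary 2.** *For $k\ge2$ and $N=29280k+2$, there are regressors $\varphi_1,\dots,\varphi_N\in\mathbb R^2$ with the following properties.*

*(i) If $\lambda_i=1$ for all but at most $k$ indexes, the selective procedure returns $\theta_1$, whatever the other modes and the switching sequence.*

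*(ii) For some two-mode system whose second mode is active only twice, the unique least absolute deviations estimate is $\theta_2$.*

*Proof:* Define $\Phi(\alpha,\beta)^\top=\delta(\alpha,\beta)$ using the unit of Theorem 2(ii). The vector $x_0=y-\Phi\theta_1$ is $k$-sparse, and the error vectors $y-\Phi\theta$ range over $x_0+\operatorname{Ker}(A)$. The procedure is thus Algorithm 1. It ends with error vector $x_0$, which gives (i) because $\Phi$ is injective.

For (ii), let $\theta_2=\theta_1+(1,0)^\top$ be active exactly at the two head indexes. This is the case $w=1$ in the next section. ■

## IV. A worked example

Take the matrix of Theorem 2(ii) with $k=2$, so that $\varepsilon=1/120$, $R=960$ and $M=19200$. Let $x_0$ equal $1$ on the two head indexes and $0$ elsewhere. Suppose that only triggers have been selected, and that a fraction $w$ of them remains.

By Lemma 2 in Appendix A, an optimal $\beta$ lies between $0$ and $\alpha/120$. Negative values of $\alpha$ then cost more than $\alpha=0$. For $0\le\beta\le\alpha/120$, the cost of $x_0-\delta(\alpha,\beta)$ is

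$$|1-\alpha-\beta|+|1-\alpha-2\beta|+\Big(\frac54+\frac w{10}\Big)\alpha+(12w-6)\beta .$$

Its values at the vertices of its linear pieces are as follows.

| $(\alpha,\beta)$ | $(0,0)$ | $(1,0)$ | $(120,1)/122$ | $(120,1)/121$ |
|---|---|---|---|---|
| Cost | $2$ | $\frac54+\frac w{10}$ | $\frac{145+24w}{122}$ | $\frac{145+24w}{121}$ |

The unique minimizer is $(1,0)$ for $w>75/118$, and $(120,1)/122$ for $w<75/118$. The first 350 iterates therefore vanish on the support of $x_0$, and the first 350 selections are false. At iteration 351, the entry at $h_1$ becomes $1/122$. This exceeds every tail entry, so $h_1$ is selected. By Lemma 2(c), iterate 352 equals $x_0$.

At that point the 350 selected triggers have returned to zero, although the weighted entry at $h_2$ is nonzero. Lemma 3 of [1], which asserts that selected entries stay nonzero in this situation, is thus incorrect as stated. The finite termination result of [1] is unaffected, as noted after Algorithm 1.

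## V. Conclusions

Selective ℓ₁ minimization can recover uniformly an unboundedly larger number of nonzeros than any fixed weighted ℓ₁ problem on the same matrix. Any uniform gain over ℓ₁ minimization requires false selections, and the null space constants compatible with recovery of order $k\ge2$ have supremum exactly $k$.

The matrices are purpose-built and the constants are not optimized. The results do not cover noise or establish a gain for random matrices. It also remains open whether Sℓ₁M can use fewer equations than the best matrix for ℓ₁ minimization, which needs order $k\log(n/k)$ [10]. Corollary 1 limits any such saving to a factor of order $\log k$.

## Appendix

### A. Useful lemmas

**Lemma 1.** *If $k_S(A)\ge k$ and $k_S(B)\ge k$, then $k_S(\operatorname{diag}(A,B))\ge k$.*

*Proof:* Problem (2) separates over the blocks. Each selection is a largest weighted entry of a minimizer for its own block. The selections in one block, followed by that block's part of the final iterate, therefore form a run for that block. ■

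For the rest of the appendix, we work under the hypotheses of Proposition 2 and consider the following property.

**(I1)** $T\subset\Omega$, and $T$ contains no clean index of a group $P_1$, $P_2$ or $P_3$.

**Lemma 2.** *Assume (I1), and let (7) solve (2). For each $g\in\mathcal W$, the pair $(\alpha,\beta)=(\alpha_g,\beta_g)$ has the following properties.*

*(a) $\beta$ lies between $0$ and $\varepsilon\alpha$.*

*(b) If $T$ contains no clean trigger of $g$, then $\beta=0$. If it contains all of them, then $\beta=\varepsilon\alpha$.*

*(c) If $\alpha\neq0$, at least two head indexes of $g$ lie outside $T$.*

*Proof:* Fix the variables of the other units. Put $\eta=2k/R=1/(2KL)$, so that $\eta\le1/(12L)\le1/240$. By (H1), at most a fraction $\eta$ of each group is not clean. The clean indexes of $g$ outside $T$ contribute to the cost

$$f=w_1\Big(1+\frac2L\Big)|\alpha|+2Kw_2|\beta|+3Kw_3|\beta-\varepsilon\alpha|+2Kw|\beta+\varepsilon\alpha|,$$

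where $w_1,w_2,w_3\in[1-\eta,1]$ and $w\in[0,1]$. The rest of the cost is Lipschitz in $\beta$ with constant at most $\sum_jj\rho_j+7K\eta<0.6K$.

Suppose that $\alpha\ge0$, the other case being symmetric. The slope of $f$ in $\beta$ exceeds $2K$ for $\beta>\varepsilon\alpha$ and is below $-2K$ for $\beta<0$. This proves (a).

On $(0,\varepsilon\alpha)$ the slope is $K(2w_2-3w_3+2w)$. It exceeds $0.9K$ when $w\ge1-\eta$ and is below $-0.9K$ when $w=0$. This proves (b).

By (a) and (5), the entries of $\delta=\delta_g(\alpha,\beta)$ satisfy

$$\frac{2|\alpha|}M\le|\delta_i|\le\frac{4|\alpha|}M\quad(i\in Q),\qquad|\delta_i|\le\frac{1.1|\alpha|}M\quad(i\in P_1\cup P_2\cup P_3).\tag{8}$$

For (c), suppose that $\alpha\ne0$ and that at most one head index lies outside $T$. Replace $(\alpha,\beta)$ by $(0,0)$. The cost on $P_1\cup P_2\cup P_3$ decreases by at least $(1-2\eta)(1+2/L)|\alpha|$. On $Q$, only indexes that are not clean can raise the cost, by at most $8k|\alpha|/M=4\eta|\alpha|/L$ in total. On the head, the cost increases by at most $(1+d\varepsilon)|\alpha|\le(1+\frac1{3L})|\alpha|$. The net decrease is at least

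$$\Big(\frac5{3L}-2\eta-\frac{8\eta}L\Big)|\alpha|>0,$$

which contradicts optimality. ■

### B. Proof of Proposition 2

Put $\kappa=\varepsilon/10$. For a unit $g$ with head $h_1,\dots,h_d$, write $u_{g,j}=(x_0)_{h_j}/\rho_j$. We show by induction that (I1) and the following property hold throughout the run.

**(I2)** If $T$ contains a clean trigger of $g$, there is $a_g\ne0$ such that $|u_{g,j}-a_g|\le\kappa|a_g|$ for every head index $h_j\notin T$ of $g$.

Both hold for $T=\emptyset$. Assume that they hold for the current $T$. Write the current iterate as in (7), and set

$$\Lambda=\max_{g\in\mathcal W}|\alpha_g|,\qquad Z=\|x_{T^c}\|_\infty,$$

with $\Lambda=0$ if $\mathcal W$ is empty.

If $\Lambda=0$, then $x=x_0$ by Lemma 2(a). The run either returns $x_0$ or selects an index in its support. Such an index is in $\Omega$ and is not clean, so both properties persist.

Now let $\Lambda>0$. A head index lies in no other head and in at most $k-1$ tails, each of which contributes at most $4\Lambda/M$ by (8). Consequently, *if* $Z\le2\Lambda/M$, then every head index $h_j\notin T$ of every $g\in\mathcal W$ satisfies

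$$|u_{g,j}-\alpha_g-j\beta_g|\le\frac43\cdot\frac{(4k-2)\Lambda}M\le\kappa\Lambda.\tag{9}$$

**Step (i).** We prove that $Z\ge2\Lambda/M$. Choose $g$ with $|\alpha_g|=\Lambda$. If a clean trigger of $g$ lies outside $T$, the claim follows from (8).

Otherwise, $T$ contains all clean triggers of $g$. There is at least one because $R>2k$, so (I2) applies. By Lemma 2, $\beta_g=\varepsilon\alpha_g$, and two distinct head indexes $h_i,h_j$ lie outside $T$. Suppose that $Z<2\Lambda/M$. Then (9) gives

$$|u_{g,i}-u_{g,j}|\ge(\varepsilon-2\kappa)\Lambda=8\kappa\Lambda .$$

By (I2) and (9), we also have

$$(1-\kappa)|a_g|\le|u_{g,j}|\le(1+d\varepsilon+\kappa)\Lambda,$$

so $|a_g|\le2\Lambda$. Property (I2) now gives $|u_{g,i}-u_{g,j}|\le4\kappa\Lambda$, a contradiction.

**Step (ii).** By Step (i), the run continues and selects an index $q$ with $|x_q|=Z\ge2\Lambda/M$. This index lies in $\Omega$, since $x$ vanishes elsewhere. By (8), it is not a clean index of any $P_1$, $P_2$ or $P_3$. Thus (I1) persists.

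Property (I2) needs checking only when $q$ is the first clean trigger selected from some unit $g$. In that case $\beta_g=0$ by Lemma 2(b), so $Z=2|\alpha_g|/M$. Step (i) forces $|\alpha_g|=\Lambda$ and $Z=2\Lambda/M$. Inequality (9) then gives (I2) with $a_g=\alpha_g$.

This completes the induction. The run is finite and cannot stop while $\Lambda>0$, so it returns $x_0$. ■
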